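# A SHORT CONVERGENCE PROOF FOR ALTERNATING MINIMIZATION IN DISCRETE PERIODIC $H^1$ BLIND DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind deconvolution, an image and its blur are both estimated from one observation. The alternating minimization algorithm does this by minimizing a regularized least squares functional in each unknown in turn. For the discrete problem with $H^1$ regularization and periodic boundary conditions, Chan and Wong showed that the algorithm converges from every initial guess, and they computed the limit. We give a short, self-contained proof of their theorem, with a tie-breaking rule for the zero-mean cases in which their iteration is undefined. At each nontrivial frequency, the scaled reciprocal magnitudes of the image and the blur interlace to form one sequence satisfying $cw_{j+1}=w_j+1/w_j$. If $c\le1$, squaring this equation shows that the sequence tends to infinity. If $c>1$, subtracting two consecutive equations shows that its increments decay geometrically.

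## 1. Introduction and summary

A blurred and noisy image is commonly modeled as $z=h^{true}\star u^{true}+\eta$, where $u^{true}$ is the scene, $h^{true}$ is the point spread function and $\eta$ is noise. When both factors are unknown, You and Kaveh [11] proposed to estimate them jointly. With $H^1$ regularization, the problem is to minimize

$$f(u,h)=\|h\star u-z\|^2+\alpha_1\|\nabla u\|^2+\alpha_2\|\nabla h\|^2,\qquad \alpha_1,\alpha_2>0. \tag{1}$$

The alternating minimization (AM) algorithm starts from an image $u^0$ and computes

$$h^{k+1}=\arg\min_h f(u^k,h),\qquad u^{k+1}=\arg\min_u f(u,h^{k+1}). \tag{2}$$

As in [2], we call this order of the updates AMHU and the opposite order AMUH. See [1, Chapter 5] for background.

Chan and Wong [2, Theorem 3.1] proved that the discrete periodic form of (2) converges for every $u^0$, and they found its limit. They observed that the Fourier modes decouple and that their phases do not move, and we take both observations from them. Most of their proof concerns the magnitudes. They eliminate one unknown, obtain a rational map of degree four, and study its derivative and critical points in three parameter ranges. In two of these ranges they divide the half-line into three or four regions and follow the orbit from one region to another.

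We keep both unknowns and take reciprocals. After scaling, the two updates in (2) become the same recurrence,

$$c\,w_{j+1}=w_j+\frac1{w_j},$$

where $c$ depends on the frequency. The analysis by regions is then replaced by the identity

$$w_{j+2}-w_{j+1}=\left(\frac1c-\frac1{1+w_j^2}\right)(w_{j+1}-w_j).$$

For $c>1$, the factor in parentheses is a difference of two numbers in $(0,1)$, one of which is fixed. Convergence follows by summing a geometric series. The argument needs no derivative, invariant interval, Lyapunov function or advance knowledge of the limit. It also covers the values $c=1$ and $c=2$, which fall between the three ranges treated in the report [2].

The scalar recurrence itself is classical. For $c=2$ it is Heron's square root iteration. In the variable $t=1/w$ it is the population model $t\mapsto ct/(1+t^2)$ of Maynard Smith and Slatkin [8], whose global stability is known. Standard tools for such models are Coppel's theorem on maps without two-cycles [3], Lyapunov functions [5] and Cull's enveloping theorem [4]. Each involves a general convergence theorem together with a check of its hypotheses, and the identity above replaces both. Summing the increments is the familiar step from the proof of the contraction principle. Our contribution is the reduction of (2) to this one recurrence, combined with its direct treatment. We know of no earlier proof of the Chan–Wong theorem along these lines.

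A closely related analysis is that of Panagoda, Berry and Antil [9], for a version of the alternating ridge regression algorithm of Hastie et al. [6]. That algorithm rebalances its factors after every half-step, which leads to a linear fractional recurrence different from the one considered here. Explicit Fourier formulas for regularized blind deconvolution solutions also appear in [7, 10].

In §2 we write the algorithm in the frequency domain. In §3 we state the theorem and an error bound that comes with the proof. Section 4 gives three small examples. The complete proof is in §5 and depends only on §2.

## 2. Discretization and Boundary Conditions

Let $u,h,z$ be real functions on a periodic $m\times n$ grid. In (1), take $\star$ to be cyclic convolution, $\nabla$ the forward difference gradient and $\|\cdot\|$ the Euclidean norm. For a frequency $\xi=(\xi_x,\xi_y)$ with integers $0\le\xi_x<m$ and $0\le\xi_y<n$, put

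$$\mathcal U(\xi)=\sum_{p=0}^{m-1}\sum_{q=0}^{n-1}u(p,q)\,e^{-2\pi i(p\xi_x/m+q\xi_y/n)},$$

and define $\mathcal H$ and $\mathcal Z$ from $h$ and $z$ in the same way. Parseval's identity gives

$$mn\,f(u,h)=\sum_\xi\Big(|\mathcal H\mathcal U-\mathcal Z|^2+\alpha_1\mathcal R|\mathcal U|^2+\alpha_2\mathcal R|\mathcal H|^2\Big),$$

where

$$\mathcal R(\xi)=4-2\cos\frac{2\pi\xi_x}{m}-2\cos\frac{2\pi\xi_y}{n}.$$

Note that $\mathcal R(0)=0$ and that $\mathcal R(\xi)>0$ for $\xi\ne0$. Minimizing each summand separately turns (2) into

$$\mathcal H^{k+1}=\frac{\overline{\mathcal U^k}\,\mathcal Z}{|\mathcal U^k|^2+\alpha_2\mathcal R},\qquad 
\mathcal U^{k+1}=\frac{\overline{\mathcal H^{k+1}}\,\mathcal Z}{|\mathcal H^{k+1}|^2+\alpha_1\mathcal R},\qquad k\ge0. \tag{3}$$

These updates preserve conjugate symmetry, so $u^k$ and $h^k$ are real. This is iteration (14) of [2].

A denominator in (3) can vanish only at $\xi=0$, and only if $u^0$ or $z$ has mean zero. The coefficient being updated then has no effect on $f$, and [2] does not assign it a value. We use the following rule, under which the theorem of [2] holds as stated in these cases too.

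**Tie-breaking rule.** When a denominator in (3) vanishes, the coefficient being updated keeps its previous value. For this purpose, $\mathcal H^0=0$.

## 3. Analysis of the AM algorithm

We first state the convergence theorem, then an error bound, and finally the consequence for AMUH. We write $\theta_{\mathcal X}$ for the argument of a nonzero complex number $\mathcal X$, and we suppress $\xi$ when it is fixed.

**THEOREM 3.1** (Chan and Wong [2]). *Let $\alpha_1,\alpha_2>0$. For every $z$ and $u^0$, the iteration (3), with the tie-breaking rule, converges at every frequency $\xi$. Its limit $(\mathcal U,\mathcal H)$ is as follows.*

1. *If $\mathcal U^0(\xi)=0$, then $(\mathcal U,\mathcal H)=(0,0)$.*
2. *If $\mathcal U^0(\xi)\ne0$, then*

$$(\mathcal U,\mathcal H)=\begin{cases}
(\mathcal U^0,\ \mathcal Z/\mathcal U^0) & \text{if }\xi=0,\\[4pt]
(0,0) & \text{if }\xi\ne0\text{ and }|\mathcal Z|^2\le\alpha_1\alpha_2\mathcal R^2,\\[4pt]
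\left(Me^{i\theta_{\mathcal U^0}},\ \sqrt{\frac{\alpha_1}{\alpha_2}}\,Me^{i(\theta_{\mathcal Z}-\theta_{\mathcal U^0})}\right) & \text{if }\xi\ne0\text{ and }|\mathcal Z|^2>\alpha_1\alpha_2\mathcal R^2,
\end{cases}$$

*where $M=\sqrt{\sqrt{\alpha_2/\alpha_1}\,|\mathcal Z|-\alpha_2\mathcal R}$.*

*Proof.* See §5. □

There are finitely many frequencies, so $u^k$ and $h^k$ converge as well. As noted in [2], the limiting image has the total intensity of $u^0$, and each of its nonzero Fourier coefficients retains its initial phase. Our proof also gives a geometric error bound that holds from the first step, with a ratio independent of the initial guess.

**COROLLARY 3.2 (Error Bound).** *Let $\xi\ne0$ be a frequency at which $\mathcal U^0\ne0$ and $c=|\mathcal Z|/(\sqrt{\alpha_1\alpha_2}\,\mathcal R)>1$. Put*

$$\rho=\max\left\{\frac1c,\,1-\frac1c\right\}<1,\qquad E=\frac{\big|\,|\mathcal U^0|^2-M^2\big|}{|\mathcal U^0|}.$$

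*Then, for all $k\ge0$,*

$$|\mathcal U^k-\mathcal U|\le E\rho^{2k},\qquad |\mathcal H^{k+1}-\mathcal H|\le\sqrt{\alpha_1/\alpha_2}\;E\rho^{2k+1}.$$

*Proof.* See the end of §5. □

The functional (1) is unchanged when $(u,\alpha_1)$ and $(h,\alpha_2)$ are interchanged. Making this interchange in Theorem 3.1 and in the tie-breaking rule gives the convergence and the limit of AMUH, which is [2, Theorem 3.5].

## 4. Numerical examples

The following exact values illustrate the recurrence and are not used in the proof. Consider a frequency at which $\alpha_1\mathcal R=\alpha_2\mathcal R=1$, $\mathcal U^0=1/2$ and $\mathcal Z=c>0$. Iteration (3) gives:

| $c$ | $w_0=1/\mathcal U^0$ | $w_1=1/\mathcal H^1$ | $w_2=1/\mathcal U^1$ | $w_3=1/\mathcal H^2$ | $\lim w_j$ |
|---|---|---|---|---|---|
| $1$ | $2$ | $5/2$ | $29/10$ | $941/290$ | $\infty$ |
| $2$ | $2$ | $5/4$ | $41/40$ | $3281/3280$ | $1$ |
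| $10$ | $2$ | $1/4$ | $17/40$ | $1889/6800$ | $1/3$ |

The first row is the threshold case, in which the frequency is lost in the limit. The second is Heron's iteration. In the third the sequence oscillates, with increments $-7/4$, $7/40$ and $-1001/6800$. The successive ratios of these increments are $-1/10$ and $-143/170$, both smaller in modulus than $\rho=9/10$.

The map $w\mapsto(w+1/w)/c$ is never a contraction on $(0,\infty)$, because its slope is unbounded near $0$. The proof avoids this difficulty by comparing only consecutive iterates, whose product always exceeds $1/c$.

## 5. Appendix: Proof of Theorem 3.1

Fix a frequency $\xi$. Three cases can be read off from (3) and the tie-breaking rule.

- If $\mathcal U^0=0$, then all iterates are zero.
- If $\mathcal U^0\ne0$ and $\xi=0$, then $\mathcal H^1=\mathcal Z/\mathcal U^0$ and $\mathcal U^1=\mathcal U^0$, and these values repeat.
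- If $\xi\ne0$ and $\mathcal Z=0$, then all iterates with $k\ge1$ are zero.

Each agrees with the theorem. We may therefore assume that $\mathcal U^0$, $\mathcal Z$ and $\mathcal R$ are nonzero. Put

$$a=\sqrt{\alpha_1\mathcal R},\qquad b=\sqrt{\alpha_2\mathcal R},\qquad c=\frac{|\mathcal Z|}{ab},$$

and define positive numbers $w_j$ by $w_0=b/|\mathcal U^0|$ and

$$c\,w_{j+1}=w_j+\frac1{w_j}. \tag{4}$$

The first lemma expresses both spectra through this sequence.

**LEMMA 5.1.** *For all $k\ge0$,*

$$\mathcal U^k=\frac{b}{w_{2k}}\,e^{i\theta_{\mathcal U^0}},\qquad \mathcal H^{k+1}=\frac{a}{w_{2k+1}}\,e^{i(\theta_{\mathcal Z}-\theta_{\mathcal U^0})}.$$

*Proof.* The formula for $\mathcal U^0$ is the definition of $w_0$. If $\mathcal X=(b/w_j)e^{i\phi}$, then $|\mathcal Z|=abc$ and (4) give

$$\frac{\overline{\mathcal X}\mathcal Z}{|\mathcal X|^2+b^2}
=\frac{ac}{w_j+1/w_j}\,e^{i(\theta_{\mathcal Z}-\phi)}
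=\frac{a}{w_{j+1}}\,e^{i(\theta_{\mathcal Z}-\phi)}.$$

This computes the first update in (3). The same formula with $a$ and $b$ interchanged computes the second, which returns the phase to $\phi$. The lemma follows by induction. □

The second lemma finds the limit of the magnitudes.

**LEMMA 5.2.** *If $c\le1$, then $1/w_j\to0$. If $c>1$, then $1/w_j\to\sqrt{c-1}$.*

*Proof.* If $c\le1$, squaring (4) gives $w_{j+1}^2\ge w_j^2+2$, so $w_j\to\infty$.

Let $c>1$. Multiplying (4) by $w_j$ gives

$$c\,w_jw_{j+1}=1+w_j^2. \tag{5}$$

Subtract two consecutive instances of (4), divide by $c$, and use (5):

$$w_{j+2}-w_{j+1}
=\left(\frac1c-\frac1{c\,w_jw_{j+1}}\right)(w_{j+1}-w_j)
=\left(\frac1c-\frac1{1+w_j^2}\right)(w_{j+1}-w_j).$$

The coefficient of $w_{j+1}-w_j$ lies between $1/c-1$ and $1/c$. Hence, with $\rho=\max\{1/c,\,1-1/c\}<1$,

$$|w_{j+1}-w_j|\le\rho^j\,|w_1-w_0|. \tag{6}$$

The increments are summable, so $w_j$ has a finite limit $w\ge0$. By (5), $cw^2=1+w^2$. Thus $w>0$ and $1/w=\sqrt{c-1}$. □

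To finish, note that $c\le1$ is the condition $|\mathcal Z|^2\le\alpha_1\alpha_2\mathcal R^2$. In that case the two lemmas give the limit $(0,0)$. For $c>1$ they give the stated phases and the magnitudes

$$|\mathcal U|=b\sqrt{c-1}=\sqrt{\frac ba|\mathcal Z|-b^2}=M,\qquad |\mathcal H|=a\sqrt{c-1}=\sqrt{\frac{\alpha_1}{\alpha_2}}\,M.$$

This proves Theorem 3.1. □

*Proof of Corollary 3.2.* Put $s=\sqrt{c-1}=M/b$. By (4),

$$c(w_{j+1}-w_j)=\frac1{w_j}-s^2w_j=\left(\frac1{w_j}-s\right)(1+sw_j).$$

Together with (6), this gives

$$\left|\frac1{w_j}-s\right|\le c\,|w_{j+1}-w_j|\le\rho^j\left|\frac1{w_0}-s^2w_0\right|=\frac Eb\,\rho^j.$$

Take $j=2k$ and $j=2k+1$, and apply Lemma 5.1. □
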